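# Successive Best-Response Approximation at the Optimal Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many single-user problems a successive approximation scheme must solve to compute the capacity of a multiuser MIMO channel. For the multiple access channel with $K$ users and arbitrary convex constraints on each covariance matrix, $\Theta(K/\sqrt\varepsilon)$ such problems are necessary and sufficient to attain, in expectation, a fraction $1-\varepsilon$ of the sum capacity. The constants are absolute. They do not depend, even logarithmically, on the number of users or antennas, the channels, the signal-to-noise ratio or the constraint sets. The upper bound follows from an acceleration theorem for a class of concave functions with diminishing returns, and it needs no Lipschitz constant. The lower bound holds for all approximate functions, stepsizes and update orders. For the broadcast channel we obtain the same rate in nats per antenna, while the Jacobi algorithm may need a number of iterations linear in the number of antennas to reach half of the capacity.

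**Index Terms.** Acceleration, best-response, diminishing returns, iterative waterfilling, MIMO capacity, oracle complexity, successive convex approximation.

## I. Introduction

In this paper, we study the number of block subproblems needed to solve
$$
\underset{\mathbf x=(\mathbf x_k)_{k=1}^K}{\text{maximize}}\ \ f(\mathbf x)\qquad\text{subject to}\ \ \mathbf x_k\in\mathcal X_k,\quad k=1,\dots,K, \tag{1}
$$
where each $\mathcal X_k$ is closed and convex, and $f$ is concave and has diminishing returns. The guiding example is the sum capacity of the MIMO multiple access channel (MAC) with $M$ receive antennas:
$$
C=\max_{\mathbf Q_k\in\mathcal X_k}\ \log\Big|\mathbf I+\sum_{k=1}^K\mathbf H_k\mathbf Q_k\mathbf H_k^H\Big|. \tag{2}
$$
Here $\mathcal X_k$ may encode a power budget, per-antenna limits or interference limits. The broadcast channel (BC) leads to the same objective with a joint power budget.

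The standard algorithms repeatedly solve single-user problems. Iterative waterfilling [2] updates the users in turn, and the method of [3] updates them simultaneously with stepsize $1/K$. Yang and Pesavento [1] placed simultaneous updates in a general framework of pseudo-convex approximate functions and line searches. They proved asymptotic convergence, and observed on the BC that adding users did not increase the number of iterations. A later application of the framework noted that no complexity analysis was available [4]. Their observation raises two questions. Can an approximation of best-response type converge at a speed independent of the network? What is the best speed that any approximate function can offer?

Existing bounds have one of two limitations. Firstly, the rates of cyclic block methods [5] and accelerated coordinate methods [6], [7] contain Lipschitz constants and diameters, which for (2) grow polynomially with the signal-to-noise ratio (SNR). Recent accelerated bounds for log-determinant problems likewise contain instance-dependent condition numbers [8]. Secondly, the bounds that avoid such constants are not accelerated. For logarithmically homogeneous objectives of degree $M$, the conditional gradient method has error $O(M^2/t)$ after an initial phase [9]. Multiplicative methods have error $O(M\log n/t)$ under a single trace constraint on a cone of rank $n$ [10], [11]. Relative smoothness alone does not permit a rate better than $1/t$ for Bregman gradient methods [12].

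The closest precedent known to us is [13], which attains relative error $\varepsilon$ in $O(\log K+1/\sqrt\varepsilon)$ passes for nonnegative least squares with nonnegative data. There the Hessian is constant and the blocks are half-lines.

The contributions of this paper are the following.

1) We propose an algorithm whose approximate function retains $f$ itself in the active block. Its error is $O(1/t^2)$ after $t$ iterations, each consisting of $K$ block updates on average (Theorem 2). For (2), and for every weighted sum-rate, $K(201+35/\sqrt\varepsilon)$ single-user problems suffice for relative error $\varepsilon$ (Theorem 5).

2) No algorithm that accesses the constraints through single-user maximizations can improve this by more than a constant factor, whatever functions it maximizes (Theorem 6).

3) Unmodified iterative waterfilling in random order has relative error at most $12/t$ after $tK$ updates (Theorem 5). On the BC, the Jacobi algorithm of [1] can need more than $M/10$ iterations to reach $C/2$, on instances where the proposed algorithm needs $O(1)$ (Theorem 7 and Proposition 8).

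Several ingredients are borrowed. The coupling of two sequences comes from accelerated and contracting methods [7], [14], [15], the interference price from [16], [17], and the geometric loop length from [18]. The initialization is a locally greedy pass [19]. The lower bound adapts the hidden chain of Woodworth and Srebro [20]. The new step is to accelerate with a divergence that is built from $f$ and moves with the iterate, and to show that diminishing returns pay for this motion.

Sec. II collects definitions, Sec. III presents the algorithm and its rate, Sec. IV treats the MAC and the BC, and Sec. V concludes.

*Notation:* We identify a block $\mathbf x_k$ with the vector that equals $\mathbf x_k$ in block $k$ and vanishes elsewhere. Thus $\mathbf x=\sum_k\mathbf x_k$ and $\mathbf x_{-k}=\mathbf x-\mathbf x_k$. Hermitian matrices are regarded as real vectors with the trace inner product. Logarithms are natural and $[a]^+=\max(a,0)$.

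## II. Preliminaries on Local Norms and Diminishing Returns

**Order and domain.** Each $\mathcal X_k$ lies in a convex cone $\mathcal K_k$ containing $\mathbf 0$. Let $\mathcal K=\prod_k\mathcal K_k$, and write $\mathbf a\succeq\mathbf b$ if $\mathbf a-\mathbf b\in\mathcal K$. We fix a domain $\Omega\subseteq\mathcal K$ with $\Omega+\mathcal K\subseteq\Omega$ and $\tau\Omega\subseteq\Omega$ for all $\tau>0$. The function $f$ is twice continuously differentiable on an open set containing $\Omega$. The feasible set is $\mathcal X=\Omega\cap\prod_k\mathcal X_k$. We assume that $f$ has a maximizer $\mathbf x^\star$ on $\mathcal X$, and put $\delta(\mathbf x)=f(\mathbf x^\star)-f(\mathbf x)$.

**Local norm.** For $\mathbf x\in\Omega$, let $\langle\mathbf u,\mathbf v\rangle_{\mathbf x}=-\mathbf u^T\nabla^2f(\mathbf x)\mathbf v$. We assume that this form is positive semidefinite, and denote its seminorm by $\|\cdot\|_{\mathbf x}$.

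**Bregman divergence.** For $\mathbf a,\mathbf b\in\Omega$, let
$$
D(\mathbf a,\mathbf b)=f(\mathbf b)+\nabla f(\mathbf b)^T(\mathbf a-\mathbf b)-f(\mathbf a)=\int_0^1(1-\tau)\|\mathbf a-\mathbf b\|^2_{\mathbf b+\tau(\mathbf a-\mathbf b)}\,d\tau. \tag{3}
$$
It is nonnegative and convex in $\mathbf a$.

**Diminishing returns.** The function $f$ has diminishing returns if $\langle\mathbf a,\mathbf c\rangle_{\mathbf x}\ge0$ for all $\mathbf a,\mathbf c\in\mathcal K$ and $\mathbf x\in\Omega$. Integration then gives
$$
\nabla f(\mathbf x+\mathbf c)^T\mathbf a\le\nabla f(\mathbf x)^T\mathbf a, \tag{4}
$$
$$
f(\mathbf x+\mathbf c+\mathbf a)-f(\mathbf x+\mathbf c)\le f(\mathbf x+\mathbf a)-f(\mathbf x). \tag{5}
$$

## III. The Proposed Successive Best-Response Approximation Algorithm

We impose the following conditions.

(B1) The function $f$ has diminishing returns.

(B2) If $\mathbf a,\mathbf b\in\Omega$, $0<\tau\le1$ and $\mathbf b\succeq\tau\mathbf a$, then $\|\mathbf v\|_{\mathbf b}\le\|\mathbf v\|_{\mathbf a}/\tau$ for all $\mathbf v$.

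(B3) For every $\mathbf v$, the function $\mathbf x\mapsto\|\mathbf v\|_{\mathbf x}^2$ is convex on $\Omega$.

The algorithm maintains an iterate $\mathbf x\in\mathcal X$, a vector of responses $\mathbf z\in\prod_k\mathcal X_k$ and a fraction $s\in(0,1)$. Put
$$
\mathbf r=(1-s)\mathbf x,\qquad\mathbf y=\mathbf r+s\mathbf z.
$$
In the MAC, every user keeps a fraction $1-s$ of its signal fixed and reallocates the rest. The approximate problem of block $k$ is
$$
\mathbb B_k\mathbf z\in\underset{\mathbf v\in\mathcal X_k}{\arg\max}\ \big\{f(\mathbf r+s\mathbf v)-s\,\boldsymbol\pi_k^T\mathbf v\big\},\qquad\boldsymbol\pi_k=\nabla f(\mathbf r+s\mathbf z_k)-\nabla f(\mathbf y). \tag{6}
$$
The block responds exactly to the background $\mathbf r$, and the responses of the other blocks enter through the price $\boldsymbol\pi_k$. In the analysis, the distance from $\mathbf z$ to the solution is measured by
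$$
B(\mathbf r,s,\mathbf z)=\sum_{k=1}^KD(\mathbf r+s\mathbf x_k^\star,\ \mathbf r+s\mathbf z_k). \tag{7}
$$

**Proposition 1** (Progress of a block update). *Assume (B2), and suppose that (6) has a solution for each $k$. If $\mathbf z_k$ is replaced by $\mathbb B_k\mathbf z$ for a uniformly random $k$, then $\delta(\mathbf y)+B(\mathbf r,s,\mathbf z)$ decreases in expectation by at least $\Gamma/K$, where*
$$
\Gamma=\delta(\mathbf y)-(1-s)\delta(\mathbf x)+(1-s)D(\mathbf x,\mathbf y)+sD(\mathbf x^\star,\mathbf y) \tag{8}
$$
*is evaluated before the update.*

*Proof:* See Appendix A. ∎

**Stepsize.** Fix an integer $t_0\ge0$ and set
$$
n_t=120+[t-t_0]^+,\quad s_t=\frac6{n_t},\quad q_t=\frac2{2+s_t},\quad\gamma^t=\frac{2q_ts_t-s_{t+1}}{2-s_{t+1}}. \tag{9}
$$
With $n=n_t$, we have $\gamma^t=\frac3{n+3}$ for $t<t_0$ and $\gamma^t=\frac{3(n-1)}{(n+3)(n-2)}$ for $t\ge t_0$. Hence
$$
s_{t+1}\le s_t\le\frac1{20},\qquad\frac{s_t}{2+s_t}\le\gamma^t\le\frac{s_t}2. \tag{10}
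$$

> **Algorithm 1.** Successive best-response approximation for problem (1)
>
> **Data:** $t=0$ and $\mathbf x^0=\mathbf z^0\in\mathcal X$. Repeat:
>
> **S1:** Set $s=s_t$, $\mathbf r=(1-s)\mathbf x^t$ and $\mathbf z=\mathbf z^t$. Draw indices $k$ independently and uniformly from $\{0,1,\dots,K\}$. For each nonzero draw, replace $\mathbf z_k$ by $\mathbb B_k\mathbf z$. At the first zero, stop and set $\mathbf z^{t+1}=\mathbf z$.
>
> **S2:** Compute $\gamma^t$ from (9).
>
> **S3:** Set $\mathbf x^{t+1}=\mathbf x^t+\gamma^t(\mathbf z^{t+1}-\mathbf x^t)$ and $t\leftarrow t+1$.

Every $\mathbf x^t$ belongs to $\mathcal X$. An iteration solves $K$ block problems on average, as many as one Jacobi iteration.

**Theorem 2** (Accelerated rate). *Assume (B1)–(B3) and the following:*

*(B4) $\|\mathbf x\|_{\mathbf x}^2\le d$ for all $\mathbf x\in\mathcal X$;*

*(B5) the problems (6) have solutions.*

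*Let $G=\nabla f(\mathbf x^0)^T(\mathbf x^\star-\mathbf x^0)$. Then, for all $t\ge t_0$,*
$$
\mathbb E\,\delta(\mathbf x^t)\le\frac{1000\,d+28800\,(40/41)^{t_0}\,G}{(t-t_0+120)^2}. \tag{11}
$$

*Proof:* See Appendix B. ∎

**On the conditions.** Condition (B4) bounds the curvature at $\mathbf x$ only in the direction of $\mathbf x$ itself. The curvature in other directions may be arbitrarily large or zero, and the sets $\mathcal X_k$ may be unbounded. The algorithm does not use $d$. We have not optimized the constants.

**On the initial point.** One greedy pass controls $G$. Given $\mathbf p^0\in\Omega$, let
$$
\mathbf b_k\in\arg\max_{\mathbf v\in\mathcal X_k}f(\mathbf p^{k-1}+\mathbf v),\qquad\mathbf p^k=\mathbf p^{k-1}+\mathbf b_k,\qquad k=1,\dots,K. \tag{12}
$$
By (4), the optimality of $\mathbf b_k$, and concavity, respectively,
$$
\nabla f(\mathbf p^K)^T\mathbf x_k^\star\le\nabla f(\mathbf p^k)^T\mathbf x_k^\star\le\nabla f(\mathbf p^k)^T\mathbf b_k\le f(\mathbf p^k)-f(\mathbf p^{k-1}).
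$$
Summing over $k$ gives
$$
\nabla f(\mathbf p^K)^T\mathbf x^\star\le f(\mathbf p^K)-f(\mathbf p^0). \tag{13}
$$

### A. Nondifferentiable Objectives

Suppose that the objective is $f-g$, where $g(\mathbf x)=\sum_kg_k(\mathbf x_k)$ and each $g_k$ is finite and convex. As in [1], introduce variables $\xi_k\ge g_k(\mathbf x_k)$ and maximize $f(\mathbf x)-\sum_k\xi_k$, with cones $\mathcal K_k\times\mathbb R$. The local norms do not involve $\xi_k$, so (B1)–(B4) are preserved. Problem (6) acquires the term $-sg_k(\mathbf v)$, and Theorem 2 holds with $g(\mathbf x^0)-g(\mathbf x^\star)$ added to $G$.

### B. Special Cases and a Simpler Algorithm

**Log-determinant functions.** Let
$$
f(\mathbf x)=\ell(\mathbf x)+\sum_jw_j\log|\mathbf N_j+\mathcal A_j(\mathbf x)|. \tag{14}
$$
Here the sum is finite, $\ell$ is affine, $w_j\ge0$, and $\mathbf N_j$ is positive semidefinite of order $M_j$. The linear map $\mathcal A_j$ sends $\mathcal K$ to positive semidefinite matrices, and $\mathbf N_j+\mathcal A_j(\mathbf x)$ is positive definite on $\Omega$.

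**Proposition 3.** *The function (14) satisfies (B1)–(B3), and $\|\mathbf x\|_{\mathbf x}^2\le\sum_jw_jM_j$. If $\ell=0$ and all $\mathbf N_j=\mathbf I$, then also $\|\mathbf x\|_{\mathbf x}^2\le f(\mathbf x)$.*

**Unmodified best-response.** The Jacobi approximate function of [1] is the sum of the single-block restrictions of $f$. Its optimal gain obeys a bound that does not involve $K$.

**Proposition 4.** *Under (B1), (B2) and (B4), every $\mathbf x\in\mathcal X$ and $0\le s\le1/2$ satisfy*
$$
\sum_{k=1}^K\Big(\sup_{\mathbf v\in\mathcal X_k:\ \mathbf x_{-k}+\mathbf v\in\Omega}f(\mathbf x_{-k}+\mathbf v)-f(\mathbf x)\Big)\ge s\,\delta(\mathbf x)-3s^2d. \tag{15}
$$

*Proof of Propositions 3 and 4:* See Appendix C. ∎

The exact best-response of one random block realizes, in expectation, $1/K$ of the gain in (15). This yields a simpler but unaccelerated algorithm, analyzed in Theorem 5(ii).

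## IV. Example Applications

### A. MIMO Multiple Access Channel Capacity Computation

Let each $\mathcal X_k$ be any nonempty compact convex set of positive semidefinite matrices. Let $C$ be the maximum of
$$
f(\mathbf Q)=\sum_jw_j\log\Big|\mathbf I+\sum_k\mathbf H_{jk}\mathbf Q_k\mathbf H_{jk}^H\Big|,\qquad w_j\ge0. \tag{16}
$$
One term gives (2), and several terms cover finite-state fading. The weighted sum-rate with weights $\mu_1\ge\dots\ge\mu_K\ge\mu_{K+1}=0$ is the case $w_j=\mu_j-\mu_{j+1}$, with $\mathbf H_{jk}=\mathbf H_k$ for $k\le j$ and $\mathbf H_{jk}=\mathbf 0$ otherwise. We take $\mathcal K_k$ to be the positive semidefinite cone and $\Omega=\mathcal K$.

**Theorem 5** (Dimension-free capacity computation). *For problem (16):*

*(i) Start Algorithm 1 at the point $\mathbf p^K$ given by (12) with $\mathbf p^0=\mathbf 0$. Let $t_0=200$ and $t=200+\lfloor35/\sqrt\varepsilon\rfloor$. Then $\mathbb Ef(\mathbf x^t)\ge(1-\varepsilon)C$. The expected number of single-user problems, including initialization, is at most $K(201+35/\sqrt\varepsilon)$.*

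*(ii) From any feasible point, $tK$ exact best-responses of independent, uniformly chosen users give expected rate at least $(1-12/t)C$.*

*Proof:* By Proposition 3 we may take $d=C$, and (B5) follows from compactness. Since $f(\mathbf 0)=0$ and $\nabla f(\mathbf x^0)^T\mathbf x^0\ge0$, (13) gives $G\le C$. Part (i) follows from (11) and
$$
1000+28800\,(40/41)^{200}<35^2. \tag{17}
$$
For (ii), assume $C>0$ and take $s=\delta(\mathbf x)/(6C)$ in (15). By Jensen's inequality, the expected error $e_i$ after $i$ updates satisfies $e_{i+1}\le e_i-e_i^2/(12KC)$. While the errors are positive, this gives $1/e_{i+1}\ge1/e_i+1/(12KC)$. Hence $e_{tK}\le12C/t$. ∎

For (2) with power budgets, problem (6) maximizes
$$
\log|\mathbf R+s\mathbf H_k\mathbf Q\mathbf H_k^H|-s\operatorname{tr}(\boldsymbol\Pi_k\mathbf Q)
$$
subject to $\mathbf Q\succeq\mathbf 0$ and $\operatorname{tr}\mathbf Q\le P_k$. Here $\mathbf R$ is the covariance of noise plus background, and $\boldsymbol\Pi_k\succeq\mathbf 0$ is the price. For a multiplier $\lambda>0$ of the budget, congruence by $(\boldsymbol\Pi_k+\lambda\mathbf I)^{1/2}$ turns this into ordinary waterfilling [16]. The subproblem thus keeps a closed form up to a scalar multiplier.

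We next show that part (i) is optimal. A *single-user query* consists of an index $k$ and an arbitrary continuous function $\varphi$. Its answer is the lexicographically first maximizer of $\varphi$ over $\mathcal X_k$. We allow any algorithm that knows the channels, computes and randomizes freely, and learns about the sets $\mathcal X_k$ only through such queries. This includes every blockwise approximate function, pseudo-convex or not. Line searches on $f$ are free.

**Theorem 6** (Optimality). *Let $K\ge2$ and $0<\varepsilon\le1/324$. Suppose that an algorithm returns, on every $K$-user instance of (2), a feasible point with expected rate at least $(1-\varepsilon)C$. Then on some instance it makes at least $K/(864\sqrt\varepsilon)$ queries in expectation. The sets $\mathcal X_k$ can be taken to be polytopes of diagonal matrices.*

*Proof:* See Appendix D. ∎

The algorithm of Theorem 5(i) belongs to this model, so the complexity of (2) is $\Theta(K/\sqrt\varepsilon)$.

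### B. MIMO Broadcast Channel Capacity Computation

The problem studied in [1, Sec. IV-A] is to maximize
$$
R(\mathbf Q)=\log\Big|\mathbf I+\sum_k\mathbf H_k\mathbf Q_k\mathbf H_k^H\Big|
$$
subject to $\mathbf Q_k\succeq\mathbf 0$ and $\sum_k\operatorname{tr}\mathbf Q_k\le P$. Let $C$ be its optimal value and $M$ the order of the determinant.

We remove the coupling constraint by homogenization. Use blocks $\mathbf x_k=(\mathbf Q_k,\tau_k)$ in the cones
$$
\mathcal X_k=\mathcal K_k=\{\mathbf Q_k\succeq\mathbf 0,\ \operatorname{tr}\mathbf Q_k\le P\tau_k\}.
$$
With $\tau=\sum_k\tau_k$ and $\Omega=\{\mathbf x\in\mathcal K:\tau>0\}$, define
$$
f(\mathbf x)=\log\Big|\tau\mathbf I+\sum_k\mathbf H_k\mathbf Q_k\mathbf H_k^H\Big|-M(\tau-1)=R(\mathbf Q/\tau)+M(\log\tau-\tau+1). \tag{18}
$$
The point $\mathbf Q/\tau$ is feasible for the BC, $R(\mathbf Q/\tau)\ge f(\mathbf x)$, and $\max f=C$. For fixed $\tau_k$, problem (6) is a waterfilling problem as above. Its value is concave in $\tau_k$, so one further scalar search solves it.

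**Theorem 7.** *Let $\bar C\ge C$ and $t_0=200+\lceil41\log(1+2\bar C/M)\rceil$. Start Algorithm 1 for (18) at $\mathbf p^K$, where $\mathbf p^0$ has $\tau_1=1$ and all other entries zero. After $t=t_0+\lfloor35/\sqrt\varepsilon\rfloor$ iterations,*
$$
\mathbb E\,R(\mathbf Q^t/\tau^t)\ge C-\varepsilon M.
$$

*Proof:* Proposition 3 applies with $d=M$. Problems (6) and (12) have solutions, because $f\to-\infty$ as $\tau\to\infty$ and $\boldsymbol\pi_k^T\mathbf v\ge0$ on $\mathcal K_k$ by (4). The point $\mathbf x^0=\mathbf p^K$ is feasible because the $\mathcal X_k$ are cones, and $f(\mathbf x^0)\ge f(\mathbf p^0)=0$.

We have $\nabla f(\mathbf x^0)^T\mathbf x^0=M-M\tau^0$, so (13) gives $G\le f(\mathbf x^0)+M\tau^0-M$. From (18) and $\log\tau\le\tau/2$, we get $M\tau^0\le2C+2M-2f(\mathbf x^0)$. Therefore $G\le2C+M$. Since $(40/41)^{41}\le1/e$, the claim follows from (11) and (17). ∎

One may always take $\bar C=M\log(1+P\max_k\|\mathbf H_k\|_2^2)$. The iteration count then does not depend on $K$ or $M$, and the SNR enters through an additive double logarithm. No stepsize rule gives such a guarantee to the Jacobi algorithm.

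**Proposition 8.** *For every $M$, there is a BC with $2M^3$ single-antenna users and $M\log2\le C\le M\log3$ with the following property. The Jacobi algorithm of [1, Sec. IV-A], started at $\mathbf Q=\mathbf 0$ with any stepsizes in $[0,1]$, satisfies $R(\mathbf Q^t)<C/2$ for all $t\le M/10$.*

*Proof:* See Appendix E. ∎

On these instances, Theorem 7 with $\bar C=M\log3$ reaches any fixed fraction of $C$ below one in a bounded number of iterations.

## V. Concluding Remarks

Approximations of best-response type can converge at a speed independent of the network. For the MIMO MAC with general convex constraints, the best possible count is $\Theta(1/\sqrt\varepsilon)$ subproblems per user.

Our bounds count exactly solved subproblems, and the proposed updates are sequential. We do not know whether the same number of fully parallel rounds suffices. The lower bound uses general constraints and many antennas, so it does not exclude faster methods for fixed $M$ or for power budgets alone.

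## Appendix A: Proof of Proposition 1

Up to a constant, the objective of (6) is
$$
\tilde f(\mathbf v)=f(\mathbf y)+s\nabla f(\mathbf y)^T(\mathbf v-\mathbf z_k)-D(\mathbf r+s\mathbf v,\mathbf r+s\mathbf z_k).
$$
By (3) and (B2) with $\tau=1$, adding $s\mathbf z_{-k}$ to both arguments of $D$ does not increase it. Hence $\tilde f(\mathbf v)\le f(\mathbf y+s(\mathbf v-\mathbf z_k))$.

Let $\mathbf z_k^+=\mathbb B_k\mathbf z$, and let $\mathbf y^+$ be the updated $\mathbf y$. First-order optimality of $\mathbf z_k^+$ gives
$$
f(\mathbf y^+)\ge\tilde f(\mathbf z_k^+)\ge\tilde f(\mathbf x_k^\star)+D(\mathbf r+s\mathbf x_k^\star,\mathbf r+s\mathbf z_k^+).
$$
The other terms of (7) do not change. Thus $\delta(\mathbf y)+B$ decreases by at least $s\nabla f(\mathbf y)^T(\mathbf x_k^\star-\mathbf z_k)$. The sum of these quantities over $k$ is
$$
\nabla f(\mathbf y)^T\big((1-s)(\mathbf x-\mathbf y)+s(\mathbf x^\star-\mathbf y)\big),
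$$
which equals $\Gamma$ by (3). ∎

## Appendix B: Proof of Theorem 2

Let $\mathbf y^t=(1-s_t)\mathbf x^t+s_t\mathbf z^t$ and
$$
V_t=\delta(\mathbf x^t)+\delta(\mathbf y^t)+B\big((1-s_t)\mathbf x^t,s_t,\mathbf z^t\big).
$$
All three terms are nonnegative. We show that, conditionally on the first $t$ iterations,
$$
\mathbb EV_{t+1}\le q_tV_t+4s_t^3d. \tag{19}
$$

**Step 1: The size of $B$.** Take any $\mathbf x\in\mathcal X$, $\mathbf z\in\prod_k\mathcal X_k$ and $0<s\le1/2$. Put $\mathbf w(\tau)=\mathbf x+\tau(\mathbf z-\mathbf x)$ and $\mathbf y=\mathbf w(s)$. We claim that
$$
B(\mathbf y,s,\mathbf z)\le2s^2d+2D(\mathbf x,\mathbf y)+sD(\mathbf x^\star,\mathbf y). \tag{20}
$$
For $\mathbf a,\mathbf c\in\mathcal K$, the definition of $D$ gives
$$
D(\mathbf y+\mathbf a,\mathbf y+\mathbf c)=D(\mathbf y+\mathbf a,\mathbf y)+D(\mathbf y,\mathbf y+\mathbf c)+\big(\nabla f(\mathbf y+\mathbf c)-\nabla f(\mathbf y)\big)^T\mathbf a.
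$$
The last term is nonpositive by (4). The middle term is at most $\frac12\|\mathbf c\|_{\mathbf y}^2$ by (B2). On $\mathcal K$, the map $\mathbf a\mapsto D(\mathbf y+\mathbf a,\mathbf y)$ is superadditive by (5), and $\mathbf c\mapsto\|\mathbf c\|_{\mathbf y}^2$ is superadditive by (B1). Taking $\mathbf a=s\mathbf x_k^\star$ and $\mathbf c=s\mathbf z_k$ and summing over $k$ therefore gives
$$
B(\mathbf y,s,\mathbf z)\le D(\mathbf y+s\mathbf x^\star,\mathbf y)+\tfrac12s^2\|\mathbf z\|_{\mathbf y}^2.
$$
By convexity of $D(\cdot,\mathbf y)$, (B2) and (B4),
$$
\begin{aligned}
D(\mathbf y+s\mathbf x^\star,\mathbf y)&\le(1-s)D\Big(\frac{\mathbf y}{1-s},\mathbf y\Big)+sD(\mathbf x^\star,\mathbf y)\\
&\le\frac{s^2d}{2(1-s)}+sD(\mathbf x^\star,\mathbf y)\le s^2d+sD(\mathbf x^\star,\mathbf y).
\end{aligned} \tag{21}
$$
For $0\le\tau\le s$ we have $\mathbf y\succeq(1-s)\mathbf w(\tau)$. Hence (3) and (B2) imply
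$$
D(\mathbf x,\mathbf y)\ge\tfrac12s^2(1-s)^2\|\mathbf z-\mathbf x\|_{\mathbf y}^2. \tag{22}
$$
Since $\mathbf z=\mathbf y+(1-s)(\mathbf z-\mathbf x)$, it follows that $\frac12s^2\|\mathbf z\|_{\mathbf y}^2\le s^2d+2D(\mathbf x,\mathbf y)$. This proves (20).

**Step 2: The inner loop.** Condition on the first $t$ iterations. Write $\mathbf x,s,q,\gamma$ for their values at iteration $t$, and let $s'=s_{t+1}$ and $\mathbf r=(1-s)\mathbf x$.

Step S1 is equivalent to an infinite sequence of uniform block updates, stopped at an independent time which equals $i$ with probability $\rho_i=K^i/(K+1)^{i+1}$. Let $W_i$ and $\Gamma_i$ be the expectations of $\delta(\mathbf y)+B$ and of $\Gamma$ after $i$ updates. Proposition 1 gives
$$
KW_{i+1}+\Gamma_i\le KW_i.
$$
As $\Gamma_i\ge-\delta(\mathbf x)$ and $W_i\ge0$, both sequences grow at most linearly, so the following sums converge. Put $\bar W=\sum_i\rho_iW_i$. Then $K\sum_i\rho_iW_{i+1}=(K+1)\bar W-W_0$, and consequently $\bar W+\sum_i\rho_i\Gamma_i\le W_0$.

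From now on, let $\mathbf z=\mathbf z^{t+1}$ and $\mathbf y=\mathbf r+s\mathbf z$. Adding $\delta(\mathbf x)$ to the last inequality gives $\mathbb E\Lambda\le V_t$, where
$$
\Lambda=2\delta(\mathbf y)+s\delta(\mathbf x)+(1-s)D(\mathbf x,\mathbf y)+sD(\mathbf x^\star,\mathbf y)+B(\mathbf r,s,\mathbf z). \tag{23}
$$

**Step 3: The change in the objective.** We have $\mathbf x^{t+1}=\mathbf w(\gamma)$ and $\mathbf y^{t+1}=\mathbf w(\sigma)$, where $\sigma=s'+\gamma(1-s')$. By (9) and (10),
$$
\gamma+\sigma=2qs,\qquad s\le\sigma\le\frac{3s}{2+s}.
$$
Let $\beta(\tau)=D(\mathbf w(\tau),\mathbf y)$. The function $\delta(\mathbf w(\tau))-\beta(\tau)$ is affine in $\tau$. Since $q(2+s)=2$, every affine function $h$ satisfies $h(\gamma)+h(\sigma)=2qh(s)+qsh(0)$. As $\beta(s)=0$, we obtain
$$
\delta(\mathbf x^{t+1})+\delta(\mathbf y^{t+1})=q\big(2\delta(\mathbf y)+s\delta(\mathbf x)\big)+\beta(\gamma)+\beta(\sigma)-qs\beta(0).
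$$
Convexity of $\beta$ gives
$$
\beta(\gamma)\le\Big(1-\frac\gamma s\Big)\beta(0)\le\frac{1+s}{2+s}\,\beta(0).
$$
For $s\le\tau\le\sigma$ we have $\mathbf w(\tau)\succeq\frac{1-\sigma}{1-s}\mathbf y$. Thus (B2), (22) and the upper bound on $\sigma$ give
$$
\beta(\sigma)\le\frac{(\sigma-s)^2(1-s)^2}{2(1-\sigma)^2}\|\mathbf z-\mathbf x\|_{\mathbf y}^2\le\Big(\frac{\sigma-s}{s(1-\sigma)}\Big)^2\beta(0)\le\frac{\beta(0)}4.
$$
For $s\le1/20$ we have $\frac{1+s}{2+s}+\frac14-q\le-\frac15$. Since $\beta(0)=D(\mathbf x,\mathbf y)$, it follows that
$$
\delta(\mathbf x^{t+1})+\delta(\mathbf y^{t+1})\le q\big(2\delta(\mathbf y)+s\delta(\mathbf x)+(1-s)D(\mathbf x,\mathbf y)\big)-\tfrac15D(\mathbf x,\mathbf y). \tag{24}
$$

**Step 4: The change in the divergence.** Put
$$
\eta=1-q(1-\gamma)^2,\qquad\hat{\mathbf r}=\mathbf r+\eta s\mathbf z=(1-\eta)\mathbf r+\eta\mathbf y.
$$
By (10), $0\le\eta\le(1-q)+2\gamma\le3s/2$, and therefore $(1-s)\gamma\ge\eta s$. The new background $\mathbf r'=(1-s')\mathbf x^{t+1}$ thus satisfies
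$$
\mathbf r'\succeq(1-\gamma)\mathbf r+(1-s)\gamma\mathbf z\succeq(1-\gamma)\hat{\mathbf r}.
$$
For every $\mathbf p\in\mathcal K$, this gives $\mathbf r'+s'\mathbf p\succeq(1-\gamma)\frac{s'}s(\hat{\mathbf r}+s\mathbf p)$. By (B2) and then (B3),
$$
s'^2\|\mathbf v\|^2_{\mathbf r'+s'\mathbf p}\le\frac{s^2}{(1-\gamma)^2}\Big((1-\eta)\|\mathbf v\|^2_{\mathbf r+s\mathbf p}+\eta\|\mathbf v\|^2_{\mathbf y+s\mathbf p}\Big).
$$
Take $\mathbf v=\mathbf x_k^\star-\mathbf z_k$ and $\mathbf p=\mathbf z_k+\tau\mathbf v$. Integrate against $1-\tau$ over $[0,1]$ and sum over $k$. Since $1-\eta=q(1-\gamma)^2$ and $\eta/(1-\gamma)^2\le2s$,
$$
B(\mathbf r',s',\mathbf z)\le qB(\mathbf r,s,\mathbf z)+2sB(\mathbf y,s,\mathbf z). \tag{25}
$$
Add (24) and (25), and apply (20). Because $4s\le1/5$ and $2s\le q$, the result is $V_{t+1}\le q\Lambda+4s^3d$. Together with Step 2, this proves (19).

**Step 5: Solving the recursion.** At $t=0$ we have $\mathbf y^0=\mathbf x^0$ and $G=\delta(\mathbf x^0)+D(\mathbf x^\star,\mathbf x^0)$. By (B2) and (20),
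$$
V_0\le2\delta(\mathbf x^0)+(1-s_0)^{-2}B(\mathbf x^0,s_0,\mathbf x^0)\le2G+3s_0^2d.
$$
Next, $q_t=n_t/(n_t+3)$ and $4s_t^3=864/n_t^3$. For $n\ge120$,
$$
\frac{1000}{(n+1)^2}-\frac{1000}{n(n+3)}=\frac{1000(n-1)}{n(n+3)(n+1)^2}\ge\frac{864}{n^3}.
$$
Since $n_{t+1}\le n_t+1$, induction in (19) gives
$$
\mathbb EV_t\le\frac{1000d}{n_t^2}+2G\prod_{i<t}q_i.
$$
Finally, $n/(n+3)\le n^2/(n+1)^2$, so for $t\ge t_0$ the product is at most $(40/41)^{t_0}(120/n_t)^2$. This proves (11). ∎

## Appendix C: Proof of Propositions 3 and 4

*Proposition 3.* It suffices to treat one term of (14) with unit weight. Put $\mathbf Y=\mathbf N+\mathcal A(\mathbf x)$, $\mathbf U=\mathcal A(\mathbf u)$ and $\mathbf V=\mathcal A(\mathbf v)$. Then
$$
\langle\mathbf u,\mathbf v\rangle_{\mathbf x}=\operatorname{tr}(\mathbf Y^{-1}\mathbf U\mathbf Y^{-1}\mathbf V).
$$
This form is positive semidefinite, and it is nonnegative when $\mathbf U,\mathbf V\succeq\mathbf 0$. This gives (B1).

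To differentiate $\operatorname{tr}((\mathbf Y^{-1}\mathbf V)^2)$ in $\mathbf Y$, we may assume $\mathbf Y=\mathbf I$ by congruence. For Hermitian $\mathbf E$,
$$
\operatorname{tr}\big(((\mathbf I+h\mathbf E)^{-1}\mathbf V)^2\big)=\operatorname{tr}\mathbf V^2-2h\operatorname{tr}(\mathbf E\mathbf V^2)+h^2\big(2\operatorname{tr}(\mathbf E^2\mathbf V^2)+\operatorname{tr}(\mathbf{EVEV})\big)+O(h^3).
$$
The coefficient of $h^2$ is nonnegative, since $|\operatorname{tr}(\mathbf{EVEV})|\le\operatorname{tr}(\mathbf E^2\mathbf V^2)$ by Cauchy–Schwarz. This gives (B3).

The coefficient of $h$ is nonpositive for $\mathbf E\succeq\mathbf 0$, so the function is nonincreasing in $\mathbf Y$. It is also homogeneous of degree $-2$. Moreover, $\mathbf b\succeq\tau\mathbf a$ with $\tau\le1$ implies $\mathbf N+\mathcal A(\mathbf b)\succeq\tau(\mathbf N+\mathcal A(\mathbf a))$. This gives (B2).

The eigenvalues of $\mathbf Y^{-1}\mathcal A(\mathbf x)$ lie in $[0,1]$, so $\|\mathbf x\|_{\mathbf x}^2$ is at most the order of $\mathbf Y$. For $\mathbf N=\mathbf I$, apply $(\lambda/(1+\lambda))^2\le\log(1+\lambda)$ to each eigenvalue $\lambda$ of $\mathcal A(\mathbf x)$. ∎

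*Proposition 4.* Test block $k$ with $(1-s)\mathbf x_k+s\mathbf x_k^\star$. By (5), its gain is at least
$$
\big(f(\mathbf x+s\mathbf x_k^\star)-f(\mathbf x)\big)+\big(f(\mathbf x-s\mathbf x_k)-f(\mathbf x)\big).
$$
Sum over $k$ and apply (5) repeatedly to each of the two sums. The total gain is at least
$$
f(\mathbf x+s\mathbf x^\star)+f((1-s)\mathbf x)-2f(\mathbf x)=s\delta(\mathbf x)+sD(\mathbf x^\star,\mathbf x)-D(\mathbf x+s\mathbf x^\star,\mathbf x)-D((1-s)\mathbf x,\mathbf x).
$$
By (B2) and (B4), $D((1-s)\mathbf x,\mathbf x)\le s^2d/(2(1-s)^2)\le2s^2d$. Inequality (21) with $\mathbf y=\mathbf x$ completes the proof. ∎

## Appendix D: Proof of Theorem 6

Let $T=\lfloor1/(18\sqrt\varepsilon)\rfloor\ge1$, $\theta=1/(4T)$ and $J=\lfloor K/2\rfloor$. Let $L$ be a large integer, chosen below.

**Step 1: The instance.** Form $J$ pairs of users, and give a leftover user the set $\{\mathbf 0\}$. Each pair has its own $2LT$ scalar subchannels of unit gain. Its two users have the covariance matrices
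$$
\operatorname{diag}(\mathbf 1+\mathbf a,\mathbf 1-\mathbf a)\quad\text{and}\quad\operatorname{diag}(\mathbf 1-\mathbf b,\mathbf 1+\mathbf b),\qquad\mathbf a,\mathbf b\in[-1,1]^{LT}.
$$
The rate of the pair is $\sum_j\log(9-(a_j-b_j)^2)$.

For each pair, draw independent uniform vectors $\mathbf v_1,\dots,\mathbf v_T\in\{-1,1\}^L$. Split $\mathbf u\in\mathbb R^{LT}$ into $T$ groups $\mathbf u^{(i)}$ of length $L$. Put $\ell_i(\mathbf u)=\mathbf v_i^T\mathbf u^{(i)}/L$ and $\ell_0\equiv1$. For $i=1,\dots,T$, constraint $i$ reads
$$
\ell_i(\mathbf u)\ge\ell_{i-1}(\mathbf u)-\theta.
$$
Impose the odd constraints on $\mathbf a$ and the even ones on $\mathbf b$. The choice $\mathbf a=\mathbf b=(\mathbf v_1,\dots,\mathbf v_T)$ is feasible, so $C=JLT\log9$.

**Step 2: The loss from missing $\mathbf v_T$.** Suppose that $(\mathbf a,\mathbf b)$ is feasible and
$$
|\ell_T(\mathbf a)|\le\theta/2,\qquad|\ell_T(\mathbf b)|\le\theta/2. \tag{26}
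$$
Adding the $T$ constraints gives
$$
\sum_{1\le i<T}|\ell_i(\mathbf a-\mathbf b)|\ge1-T\theta-\theta/2\ge\tfrac12.
$$
Hence $\|\mathbf a-\mathbf b\|_1\ge L/2$, and so $\|\mathbf a-\mathbf b\|_2^2\ge L/(4T)$. The rate of the pair falls short of its maximum by at least
$$
\frac{\|\mathbf a-\mathbf b\|_2^2}9\ge\frac L{36T}\ge\frac C{80JT^2}. \tag{27}
$$

**Step 3: A query reveals at most one vector.** Consider a simulated run in which the $m$-th query to a pair is answered using only the cube and the queried user's constraints of index at most $m$. Fix the algorithm's random choices and the vectors of all other pairs. By induction, the run before this pair's $m$-th answer is determined by $\mathbf v_1,\dots,\mathbf v_{m-1}$.

Every constraint omitted from that answer involves two vectors on which the answer does not depend. Indeed, if the queried user owns constraint $m$, its first omitted constraint has index at least $m+2$, while the answer depends only on $\mathbf v_1,\dots,\mathbf v_m$. Otherwise the first omitted index is at least $m+1$, and the answer depends only on $\mathbf v_1,\dots,\mathbf v_{m-1}$. No constraint is omitted when $m\ge T$.

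If $\mathbf u$ lies in the cube and is independent of $\mathbf v_i$, Hoeffding's inequality gives
$$
\Pr\big(|\ell_i(\mathbf u)|>\theta/2\big)\le2e^{-L\theta^2/8}.
$$
Each omitted constraint is therefore violated with probability at most $4e^{-L\theta^2/8}$. There are at most $JT^2$ omissions in the run.

Likewise, the event that the run ends with fewer than $T$ queries to a given pair does not depend on that pair's $\mathbf v_T$, and neither does the output on that event. The probability that this event occurs with an output in the cube that violates (26) is at most $4e^{-L\theta^2/8}$.

Choose $L$ so that $4J(T^2+1)e^{-L\theta^2/8}\le1/4$. With probability at least $3/4$, none of these violations occurs. A lexicographically first maximizer over a set remains so over any subset containing it. On this event, the simulated run is therefore the real run, and every pair with fewer than $T$ queries incurs the loss (27).

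**Step 4: Counting.** Suppose that the expected number of queries is at most $JT/8$ on every instance. By Markov's inequality, it is at most $JT/2$ with probability at least $3/4$. In that case, at least $J/2$ pairs receive fewer than $T$ queries.

With probability at least $1/2$, the total loss is thus at least $C/(160T^2)$. The expected loss over the random instance is at least $C/(320T^2)>\varepsilon C$, a contradiction. The theorem follows from $J\ge K/3$ and $T\ge1/(36\sqrt\varepsilon)$. ∎

## Appendix E: Proof of Proposition 8

Let $P=M$ and $n=2M^2$. For $i=1,\dots,M$, give $n$ users the channel $\sqrt{g_i}\,\mathbf e_i$, where $1/g_i=\frac12+\frac i{2M}$. Since $1\le g_i\le2$, we have $M\log2\le C\le M\log3$.

The approximate problem of [1] maximizes $\sum_kR(\mathbf Q_k,\mathbf Q_{-k}^t)$ under the joint budget. Here it is strictly concave, so the $n$ users of subchannel $i$ always have a common power $p_i$. Its solution gives each of them the power
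$$
\big[\mu-1/g_i-(n-1)p_i\big]^+,
$$
where $\mu$ is a common water level. By the budget, this power is at most $P/n=1/(2M)$.

Suppose that two unused subchannels $i<j$ both received power. Each user of subchannel $i$ would then get more than $1/g_j-1/g_i\ge1/(2M)$, which is impossible. Each iteration therefore activates at most one new subchannel. For $1\le t\le M/10$, concavity gives
$$
R(\mathbf Q^t)\le t\log\Big(1+\frac{2M}t\Big)\le\frac M{10}\log21<\frac M2\log2\le\frac C2.
$$
∎

## References

[1] Y. Yang and M. Pesavento, "A unified successive pseudo-convex approximation framework," arXiv:1506.04972, 2015.

[2] W. Yu, W. Rhee, S. Boyd, and J. M. Cioffi, "Iterative water-filling for Gaussian vector multiple-access channels," *IEEE Trans. Inf. Theory*, 2004.

[3] N. Jindal, W. Rhee, S. Vishwanath, S. A. Jafar, and A. Goldsmith, "Sum power iterative water-filling for multi-antenna Gaussian broadcast channels," *IEEE Trans. Inf. Theory*, 2005.

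[4] B. Matthiesen, Y. Yang, and E. A. Jorswieck, "Optimization of weighted individual energy efficiencies in interference networks," arXiv:1804.08926, 2018.

[5] M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo, "Iteration complexity analysis of block coordinate descent methods," *Math. Program.*, 2017.

[6] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, 2012.

[7] O. Fercoq and P. Richtárik, "Accelerated, parallel, and proximal coordinate descent," *SIAM J. Optim.*, 2015.

[8] X. Li, J. Yu, J. Jiang, J. Gao, and A. Han, "Beyond averaging in John ellipsoid approximation: High-accuracy algorithms in the leverage-score model," arXiv:2606.20082, 2026.

[9] R. Zhao and R. M. Freund, "Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier," *Math. Program.*, 2023.

[10] R. Zhao, "The generalized multiplicative gradient method for a class of convex optimization problems over symmetric cones," arXiv:2207.13198, 2022, revised 2026.

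[11] C.-N. Chu and Y.-H. Li, "Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework," arXiv:2610.16335, 2026.

[12] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, "Optimal complexity and certification of Bregman first-order methods," *Math. Program.*, 2022.

[13] J. Diakonikolas, C. Li, S. Padmanabhan, and C. Song, "A fast scale-invariant algorithm for non-negative least squares with non-negative data," arXiv:2203.03808, 2022.

[14] Z. Allen-Zhu, "Katyusha: The first direct acceleration of stochastic gradient methods," *J. Mach. Learn. Res.*, 2018.

[15] N. Doikov and Y. Nesterov, "Contracting proximal methods for smooth convex optimization," *SIAM J. Optim.*, 2020.

[16] S.-J. Kim and G. B. Giannakis, "Optimal resource allocation for MIMO ad hoc cognitive radio networks," *IEEE Trans. Inf. Theory*, 2011.

[17] G. Scutari, F. Facchinei, P. Song, D. P. Palomar, and J.-S. Pang, "Decomposition by partial linearization: Parallel optimization of multi-agent systems," *IEEE Trans. Signal Process.*, 2014.

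[18] L. Lei and M. I. Jordan, "Less than a single pass: Stochastically controlled stochastic gradient," in *Proc. AISTATS*, 2017.

[19] M. L. Fisher, G. L. Nemhauser, and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Math. Program. Study*, 1978.

[20] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Proc. NeurIPS*, 2016.
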